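# Sequential Information Design without Exploration: Logarithmic Regret against Far-Sighted Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that guides its users by disclosing information may know less than they do about how their environment evolves. We study this problem in the Markov persuasion process (MPP) of Wu et al. (2022), with the change they proposed as an open direction: the receiver cares about his future utility. We show that this change makes the sender's learning problem far easier.

Suppose the initial state is fixed, the far-sighted form of their regularity condition holds, and the receiver's last-step utility is known and nondegenerate. Then the sender can learn **any** finite class $\mathcal M$ of MPPs with regret $O(\log|\mathcal M|)$, up to a factor polynomial in the horizon and the regularity parameters. The bound does not depend on the number $T$ of episodes, the numbers of states and outcomes, or the receiver's positive discount factor. It needs no linearity, rank or coverage assumption, and its dependence on $|\mathcal M|$ is optimal. With myopic receivers, classes of logarithmic horizon can force regret $\Omega(\min\{T,\sqrt{|\mathcal M|T}\})$.

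For classes with $d$ Lipschitz parameters our regret is $O(d^2\log T)$. For tabular MPPs we give a polynomial-time algorithm with worst-case regret $O(\log T)$. The algorithms use future information as a currency and read the model off the receiver's first action.

## 1 Introduction

Consider a ride-sharing platform that has just entered a city. It sees each live request, which the drivers do not. An experienced driver, however, knows where trips tend to lead and what demand is like there. The platform wants to steer the driver by choosing what to tell him, and it must learn the city while doing so.

Wu et al. (2022) formalized such problems as Markov persuasion processes. Their receivers are myopic. Their sender learns as in ordinary reinforcement learning (RL): she explores, estimates from samples, and suffers regret of order $\sqrt T$ in tabular and linear models. They closed with two questions. What happens when the receiver also optimizes over the long run? Can the sender manage without knowing his utility?

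A far-sighted receiver looks like an added difficulty. Optimal policies depend on the history, and his incentives depend on the unknown transitions. But for that very reason, his choices are evidence about the transitions. The platform can promise that the quality of its advice at the end of the shift will depend on what happens in between. The driver's first decision then shows how he values that promise, whether or not the events it mentions ever occur. We prove that such evidence can replace exploration of the dynamics altogether.

### 1.1 Our Results and Contributions

In each episode a new receiver arrives. He knows the model, stays for all $H$ steps, and best responds with a discount factor $\gamma\in(0,1]$. The sender competes with the best history-dependent policy. Write $A$ for the number of actions and $p_0,D$ for the regularity parameters.

- **Arbitrary model classes (Theorem 2).** Every finite class can be learned with regret $O\big(H^2\log(A|\mathcal M|)/(p_0^2D)\big)$. Infinite classes obey a corresponding bound in terms of covering numbers. The priors, the transitions and the receiver's utilities before the last step may all be unknown. An unknown linear sender utility of dimension $d_\psi$ adds $Hd_\psi$.
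- **An efficient tabular algorithm (Theorem 1).** When the receiver's utility is known, logarithmic regret is attainable in polynomial time. No gap between the sender's policies and no lower bound on visitation probabilities is needed.
- **Lower bounds (Theorems 3 and 4).** The dependence on $\log|\mathcal M|$ is tight. Regret of order $\min\{T,\sqrt{|\mathcal M|T}\}$ returns if the receiver is myopic, if the sender must always be persuasive, or if our last-step assumption is dropped.

Thus the minimax regret is discontinuous at $\gamma=0$. These results answer the first question of Wu et al. in its episodic form. For the second, they show that only the last-step utility must be known to obtain the fast rate.

The proof has three ingredients. Rare wrong recommendations at the last step act as *fines* whose size is the same in every model. The law of the trajectory is a derivative of the receiver's value with respect to these fines. Finally, offers can be mixed linearly, so one random mixture separates half of all pairs of materially different models.

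The results rely on exact best responses, sometimes to very small stakes. Theorem 4 shows that some such precision is necessary.

### 1.2 Related Work

**Persuading far-sighted receivers.** Gan et al. (2022) showed that optimal stationary policies are hard to approximate. Bernasconi et al. (2023) and Gan et al. (2023) gave approximation schemes for history-dependent policies. For learning, Gan et al. (2023) obtain $\tilde O(T^{2/3})$ regret for both players in tabular models. Bernasconi et al. (2022) prove a matching trade-off on trees, and Bacchiocchi et al. (2024b) prove a similar one for myopic receivers with unknown rewards. In these three learning models the receiver follows recommendations while his incentive violations are tallied. His actions therefore carry no information, and those lower bounds do not apply here.

**Learning from best responses.** Exact best responses are the standard feedback for learning to commit (Letchford et al., 2009). The closest work is that of Li and Lin (2025), who learn the prior of a static persuasion problem by binary search on the receiver's action and obtain $O(\log T)$ regret. The idea that actions can be more informative than samples is theirs. Li and Lin (2026) extend it to a long-lived receiver. Neither paper has state transitions or general model classes. Zhang et al. (2025) learn utilities through monetary payments. Information serves as a reward in Ely and Szydlowski (2020) and Zhao et al. (2024).

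**Efficient reinforcement learning.** In ordinary RL, regret logarithmic in the size of the class is impossible in general (Krishnamurthy et al., 2016). Positive results require a structural condition, such as low Bellman rank or a small decision-estimation coefficient (Jiang et al., 2017; Foster et al., 2021). No such quantity enters our bounds.

**Borrowed tools.** Mixing a policy with honest advice to make it robust follows Zu et al. (2021) and Wu et al. (2022); Li and Lin (2026) give a dynamic robustification. Reading beliefs from the gradient of a convex value function is the principle of proper scoring rules (Savage, 1971). Counting unresolved pairs of hypotheses is due to Dasgupta (2005). Taking finite differences at a random point follows Lee et al. (2018).

## 2 Preliminaries

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender (she) observes an outcome $\omega\sim\mu$ and signals to a receiver (he). If a signal is sent with probability $x(\omega)$, he responds to it with an action maximizing $\sum_\omega\mu(\omega)x(\omega)u(\omega,a)$. We always work with these unnormalized sums. The difference between the sums for $a$ and $b$ is the *advantage* of $a$ over $b$.

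We use the usual simulation bound from RL. Suppose the same decision rules are run in two environments. By coupling, the total variation (TV) distance between the trajectory laws is at most the expected sum of the one-step TV distances, with the expectation taken in either environment.

## 3 Markov Persuasion Processes with Far-Sighted Receivers

### 3.1 The Model

The sets $\mathcal S,\Omega,\mathcal A$ of states, outcomes and actions are finite, with $A=|\mathcal A|\ge2$. The horizon is $H\ge2$, and the initial state $s_1$ is fixed. A *model* $M$ consists of priors $\mu_h(\cdot|s)$, transitions $P_h(\cdot|s,\omega,a)$ and receiver utilities $u_h(s,\omega,a)\in[0,1]$. The sender's utilities $v_h(s,\omega,a)\in[0,1]$ are kept separate.

The sender commits to a policy $\pi$, and a receiver who knows $M$ and $\pi$ arrives. Step $h$ runs as follows.

> 1. Both see $s_h$. If $h\ge2$, the sender may draw a public lottery.
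> 2. The sender sees $\omega_h\sim\mu_h(\cdot|s_h)$ and sends a signal.
> 3. The receiver takes an action $a_h$. Utilities are collected, and $a_h,\omega_h$ become public.
> 4. If $h<H$, the state moves to $s_{h+1}\sim P_h(\cdot|s_h,\omega_h,a_h)$.

Lotteries and signals take finitely many values and may depend on the whole public history. Revealing outcomes in hindsight follows Gan et al. (2023). We sometimes let the sender make a hidden draw at step $h$ and publish it at step $h+1$. This is permitted, since the next lottery can sample that draw from its conditional law given the public history.

A strategy $\rho$ is a *best response* if it maximizes the conditional expectation of $\sum_{k\ge h}\gamma^{k-h}u_k$ at every decision reached with positive probability. The case $\gamma=0$ is the myopic one. Unless stated otherwise $\gamma>0$, and then best responses are the maximizers of $U_M(\pi,\rho)=\mathbb E\sum_h\gamma^{h-1}u_h$.

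The sender's value is $V_M(\pi,\rho)=\mathbb E\sum_hv_h$. Let $V_M^*$ be its supremum over all policies and all best responses to them.

### 3.2 General Model Classes

Let $\|M-M'\|$ be the largest of $\|\mu_h-\mu'_h\|_1$, $\|P_h-P'_h\|_1$ and $|u_h-u'_h|$ over all steps and arguments. By the simulation bound, under any fixed behavior and from any starting point, the receiver's expected utilities in the two models differ by at most
$$2H^2\|M-M'\|.\tag{1}$$
An *$r$-net* of a class $\mathcal M$ is a subset of $\mathcal M$ that comes within distance $r$ of every member. Let $\mathcal N(r)$ be the size of a smallest one.

As in Wu et al. (2022), each $v_h$ is an unknown linear function of known features $\psi(s,\omega,a)\in\mathbb R^{d_\psi}$, and the sender observes the utilities she collects. If $v$ is known, read $d_\psi=0$.

### 3.3 Near-Optimal Signaling Policies

The receiver's values with full information and with no information are given by $F_{H+1}=\underline F_{H+1}=0$ and
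$$Q_h=u_h+\gamma P_hF_{h+1},\qquad F_h(s)=\sum_\omega\mu_h(\omega|s)\max_aQ_h(s,\omega,a),$$
$$\underline Q_h=u_h+\gamma P_h\underline F_{h+1},\qquad \underline F_h(s)=\max_a\sum_\omega\mu_h(\omega|s)\underline Q_h(s,\omega,a).$$
Under any policy he can secure $\underline F_h$ and cannot exceed $F_h$. The *honest* recommendation is the first maximizer of $Q_h(s,\omega,\cdot)$ in a fixed order of the actions. Define
$$\kappa_M(h,s)=\min_a\sum_\omega\mu_h(\omega|s)\Big[\max_bQ_h(s,\omega,b)-\max_{b\ne a}Q_h(s,\omega,b)\Big]\ge0 .$$

A policy is *direct* if its signals are recommended actions and it stays silent after the first disobedience. Write $\mathsf{ob}$ for the obedient strategy. A direct policy is *persuasive* if $\mathsf{ob}$ is a best response.

At an obedient history ending just before $\omega_h$ is drawn, the *slack* of a direct policy is
$$\min_{a\ne b}\ \sum_\omega\mu_h(\omega|s_h)\,\pi(a|\omega)\big[U^{\mathsf{ob}}(\omega,a)-\underline Q_h(s_h,\omega,b)\big].$$
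Here $\pi(a|\omega)$ is the recommendation probability and $U^{\mathsf{ob}}$ is the value of obeying from step $h$ on, both given the history. Suppose the slack is nonnegative at all such histories of positive probability. Decomposing any strategy $\rho$ by its first disobedience gives
$$U_M(\pi,\mathsf{ob})-U_M(\pi,\rho)\ge\gamma^{H-1}\,\mathbb E_\rho[\text{slack at the first disobedience}],\tag{2}$$
where the variable in brackets is zero if he never disobeys.

**Lemma 1 (Robust policies).** Fix $\delta\in(0,1)$. For every model $M$ and sender utility $v$, there is a direct policy $\pi_{M,v}$ with the following properties.

1. $V_M(\pi_{M,v},\mathsf{ob})\ge V_M^*-2H^2\delta$.
2. In $M$, its slack is at least $\delta\kappa_M(h,s_h)$ at every obedient history of positive probability.
3. After an obedient history, the lottery of step $H$ includes an independent coin which, with probability $\delta$, makes the last recommendation honest.

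## 4 Reinforcement Learning by Asking the Receiver

### 4.1 Setups and Benchmarks

The sender knows $T$, $\gamma$ and a class $\mathcal M$ containing the true model $M^*$. In episode $t$ she commits to $\pi^t$, and a new receiver plays a best response $\rho^t$. Ties may be broken adversarially.

**Regret.** We measure
$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\big[V^*_{M^*}-V_{M^*}(\pi^t,\rho^t)\big].$$
Every episode is evaluated under the receiver's actual response, so any disobedience is paid for.

**Regularity conditions.** We impose two assumptions on every model in $\mathcal M$.

**Assumption 1.** For all $h,s,a$, with probability at least $p_0>0$ over $\omega\sim\mu_h(\cdot|s)$, we have $Q_h(s,\omega,a)\ge Q_h(s,\omega,b)+D$ for all $b\neq a$, where $D>0$.

**Assumption 2.** All models share the same $u_H$, and $g(s,\omega):=\max_au_H(s,\omega,a)-\min_au_H(s,\omega,a)\ge g>0$ for all $s,\omega$.

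At $\gamma=0$, Assumption 1 is the $(p_0,D)$-regularity of Wu et al. Put $\kappa=p_0D$. The assumption implies $\kappa_M(h,s)\ge\kappa$, $D\le1$ and $A\le\min\{1/p_0,|\Omega|\}$. From now on
$$\delta=\frac1{10H^2T},\qquad \alpha=\frac{\gamma^{H-1}\delta^3\kappa^2g}{24A}.$$

### 4.2 Algorithm: Ask, Then Persuade

**Fines paid in information.** Let $\bar\varphi=\kappa g/4$. Let $\varphi\in[0,\bar\varphi]$ be any function of the history up to and including $\omega_H$. In a *settlement with fine $\varphi$*, the last recommendation is a minimizer of $u_H(s_H,\omega_H,\cdot)$ with probability $\varphi/g(s_H,\omega_H)$, and is honest otherwise.

**Lemma 2 (Fines).** In every model of $\mathcal M$, obeying a settlement is strictly optimal. Given the history and $\omega_H$, it yields expected utility $\max_au_H(s_H,\omega_H,a)-\varphi$.

*Proof.* Each honest recommendation has advantage at least $\kappa$ over any other action. The fine changes each recommendation probability, and hence each advantage, by at most $\kappa/4$. The formula follows from the definition. ∎

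**Questions.** A *question* $q=(x,\sigma)$ consists of a function $x:\Omega\to[0,1]$ and a continuation policy $\sigma$. At step 1 the sender signals "ask" with probability $x(\omega_1)$ and then follows $\sigma$. Otherwise she stays silent throughout. Let $R_M(\sigma;\omega,a)$ be the receiver's optimal value from step 2 on, given $\omega_1=\omega$ and $a_1=a$. Dropping $s_1$ from the notation, set
$$\Phi_M(q,a)=\sum_\omega\mu_1(\omega)x(\omega)\big[u_1(\omega,a)+\gamma R_M(\sigma;\omega,a)\big]\in[0,H].$$
The *answer* is the receiver's first action after "ask". It maximizes $\Phi_{M^*}(q,\cdot)$. The sender repeats a question until it is answered. The expected number of episodes this takes is the reciprocal of the *mass* $\sum_\omega\mu_1^*(\omega)x(\omega)$.

Questions can be mixed. Given weights $w_j\ge0$ with sum at most one, the question $\sum_jw_jq_j$ has $x=\sum_jw_jx_j$. Its lottery at step 2 selects $\sigma_j$ with probability $w_jx_j(\omega_1)/x(\omega_1)$. Therefore
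$$\Phi_M\Big(\sum_jw_jq_j,\,a\Big)=\sum_jw_j\Phi_M(q_j,a).\tag{3}$$
Define $\Psi_M^{ab}(q)=\Phi_M(q,a)-\Phi_M(q,b)$. By (1),
$$\operatorname{dist}^{ab}(M,M'):=\sup_q\big|\Psi^{ab}_M(q)-\Psi^{ab}_{M'}(q)\big|\le4H^2\|M-M'\|.\tag{4}$$

> **Algorithm 1: Ask, Then Persuade (overview)**
>
> 1. Disclose everything for some episodes, and find outcomes at which each first action is preferred.
> 2. Mix these outcomes to make the receiver almost indifferent between pairs of first actions.
> 3. Attach small offers to these near-ties, and use the answers to select a model $\hat M$.
> 4. In each remaining episode play $\pi_{\hat M,\bar v}$, where $\bar v$ is an optimistic estimate of $v$.

### 4.3 Warm-up: The Tabular MPP

With a known receiver utility, step 3 can be carried out efficiently. Suppose the sender announces outcomes with a little noise and attaches a separate fine to each transition. The receiver's value is convex in these fines. Up to a known factor, its gradient is the occupancy measure of his response. The noise makes him play every action at every outcome, so this one gradient determines the reachable part of the model.

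**Theorem 1.** Suppose $u$ is known and $M^*$ satisfies Assumptions 1 and 2, while $\mu$, $P$ and $v$ are otherwise arbitrary and unknown. There is an algorithm with
$$\operatorname{Reg}(T)=O\left(\frac{H^2|\mathcal S|^2|\Omega|A^2}{p_0}\Big[\log T+H\log\frac{H|\mathcal S||\Omega|}{\gamma p_0Dg}\Big]\right).$$
For rational data, it runs in time polynomial in $T$ and the size of the instance.

The proof is in Appendix A.4.

## 5 Logarithmic Regret in General Markov Persuasion Processes

Our main theorem places no structural condition on the class beyond Assumptions 1 and 2. It makes no claim about running time.

**Theorem 2.** Let $\mathcal M$ satisfy Assumptions 1 and 2. Put $\epsilon=\alpha^2$ and $\epsilon'=\epsilon/\mathcal N(\epsilon)^2$. For an absolute constant $C$, Algorithm 1 has
$$\operatorname{Reg}(T)\le\frac{CH^2}{p_0^2D}\log\big(2A\,\mathcal N(\epsilon')\big)+Hd_\psi+1 .$$

For a finite class we have $\mathcal N\le|\mathcal M|$, so the bound does not depend on $T$, $\gamma$ or $g$.

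Now suppose $\log\mathcal N(r)\le d\log(L/r)$ for all $r\le1$, with $L\ge1$. Then $\log\mathcal N(\epsilon')\le d(2d+1)\log(L/\epsilon)$, and the first term is
$$O\left(\frac{H^2d^2}{p_0^2D}\Big[\log\frac{LHT}{p_0Dg}+H\log\frac1\gamma\Big]\right).$$
This covers every class with a bounded, Lipschitz, $d$-dimensional parameterization, linear or not. If an adversary picks the initial state and a context from a finite set, one can run a copy of the algorithm for each choice. The bounds are then multiplied by the size of that set.

For finite classes, the logarithm cannot be improved.

**Theorem 3.** For each $n$ there is a class of $2^n$ models, with $H=A=2$, $p_0=1/4$, $D=g=1$ and known $u,v$, on which every algorithm has worst-case regret at least $\min\{T,\lfloor n/6\rfloor\}/30$.

The next theorem shows where the improvement over ordinary RL comes from.

**Theorem 4.** Let $N\ge2$ be a power of two and let $T\ge1$. There is a class of $N$ models, with $H=\log_2N+2$, $A=2$, $p_0=1/2$, $D=g=1$ and known $u,v$, for which Theorem 2 gives regret $O(\log^3N)$ at every $\gamma>0$. On this class, every algorithm has worst-case regret at least $c\min\{T,\sqrt{NT}\}-1$, for an absolute $c>0$, in each of these cases:

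- (a) the receivers are myopic;
- (b) the algorithm uses direct policies that are, with probability at least $1-1/T$, all persuasive;
- (c) the receivers maximize $U_{M^*}$ only to within $\sqrt{N/T}$.

For exact far-sighted receivers, the same lower bound holds on variants of the class that satisfy Assumption 1 with $p_0=1/2$ and $D=1/3$, but in which (d) $u_H$ is unknown, or (e) $g=0$.

## 6 Proof of the Main Theorem and Technical Highlights

### 6.1 Proof of Theorem 2

Let $\mathcal M_0$ be a smallest $\epsilon'$-net, and let $M^\circ\in\mathcal M_0$ be within $\epsilon'$ of $M^*$. Put
$$K=\mathcal N(\epsilon)^2,\qquad \tau=\frac{\alpha}{40AK},\qquad \nu=\frac{\gamma^{H-1}\kappa^2g\,\tau}{512H^2}.\tag{5}$$
Since $H\ge2$, we have $\alpha\le\gamma^{H-1}\kappa^2g/(96000AH^4)$. It follows that
$$4H^2\epsilon'\le\nu\le\tau<D/2,\qquad 128AH^2\epsilon\le\alpha.\tag{6}$$

Call $X\subseteq\Omega$ an *anchor* for $a$ if, in the true model,
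$$\mu_1(X)\ge p_0/2\quad\text{and}\quad\sum_{\omega\in X}\mu_1(\omega)\big[Q_1(\omega,a)-Q_1(\omega,b)\big]\ge\kappa/4\ \text{ for all }b\ne a .$$

**Lemma 3 (Anchors).** In $O\big(H\log(2A|\mathcal M_0|)/(p_0\kappa)\big)$ episodes, the sender finds sets $(X_a)_{a\in\mathcal A}$ that, with probability at least $3/4$, are anchors for their actions.

**Lemma 4 (Comparisons).** Take any sets $(X_a)$ and any $\tau\in(0,1]$, and define $\nu$ from $\tau$ as in (5). There is a procedure that asks $O(A\log G)$ questions and either reports failure or returns a spanning tree on $\mathcal A$ with the following property. For each edge $\{a,b\}$, each question $q$ and each $z\in[-H,H]$, the answer to one further question certifies one of
$$\Psi^{ab}_{M^*}(q)\ge z-\tau,\qquad\Psi^{ab}_{M^*}(q)\le z+\tau .$$
If the $X_a$ are anchors, the procedure does not fail, and all questions asked have mass at least $p_0/5$. One may take $G=O(H/\nu)$. If some member of $\mathcal M_0$ is within $\nu/(4H^2)$ of $M^*$, one may instead take $G=2A|\mathcal M_0|$.

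Given $a\ne b$, call a pair of models *far* if $\operatorname{dist}^{ab}(M,M')>\alpha/(2A)$.

**Lemma 5 (Splitting).** For all $a\neq b$ and every finite $\mathcal V\subseteq\mathcal M$, some question $q$ has $|\Psi_M^{ab}(q)-\Psi^{ab}_{M'}(q)|\ge5\tau$ for at least half of the far pairs in $\mathcal V$.

**Lemma 6 (Transfer).** Let $M,M'\in\mathcal M$ satisfy $\operatorname{dist}^{ab}(M,M')\le\alpha$ for all $a\neq b$. For every $v$, and every best response $\rho'$ to $\pi_{M,v}$ in $M'$,
$$V_{M'}(\pi_{M,v},\rho')\ge V^*_{M'}-1/T .$$

*Proof of Theorem 2.* **Selecting a model.** Run Lemmas 3 and 4, and set $\mathcal V=\mathcal M_0$. Treat the tree edges $\{a,b\}$ in turn. While $\mathcal V$ contains a far pair, take $q$ from Lemma 5. Let $z$ be a median of the midpoints $\frac12\big(\Psi^{ab}_M(q)+\Psi^{ab}_{M'}(q)\big)$ over the far pairs that $q$ separates by $5\tau$. Compare $\Psi^{ab}_{M^*}(q)$ with $z$.

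If the answer certifies $\Psi^{ab}_{M^*}(q)\ge z-\tau$, delete every model with $\Psi^{ab}_M(q)<z-2\tau$. By (4) and (6), $M^\circ$ survives. Every separated pair whose midpoint is at most $z$ loses a member. The other answer is symmetric. So each comparison removes at least a quarter of the far pairs, and $O(\log(2|\mathcal M_0|))$ comparisons per edge remove them all.

Let $\hat M$ be any survivor. For every tree edge,
$$\operatorname{dist}^{ab}(\hat M,M^*)\le\operatorname{dist}^{ab}(\hat M,M^\circ)+\tau\le\alpha/A .$$
Since $\Psi^{ac}=\Psi^{ab}+\Psi^{bc}$, summing along tree paths gives $\operatorname{dist}^{ab}(\hat M,M^*)\le\alpha$ for all $a\neq b$.

**Counting episodes.** Write $\Lambda=\log(2A|\mathcal M_0|)$. One attempt at the above asks $O(A\Lambda)$ questions. Give these a budget of $C'A\Lambda/p_0$ episodes. Restart from Lemma 3 if the budget runs out or Lemma 4 reports failure. For a large constant $C'$, Markov's inequality shows that an attempt finishes with probability at least $(3/4)^2>1/2$.

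The certificates of Lemma 4 are valid whether or not the sets are anchors, so every finished attempt is correct. As $A\le1/p_0$, selecting $\hat M$ takes $O(H\Lambda/(p_0\kappa))$ episodes in expectation. Each costs regret at most $H$.

**Persuading.** In a later episode, set $\bar v_h(s,\omega,a)=v_h(s,\omega,a)$ if $\psi(s,\omega,a)$ lies in the span of the features already observed at step $h$. The sender knows this value by linearity. Set $\bar v_h=1$ elsewhere, and play $\pi_{\hat M,\bar v}$.

Since $\bar v\ge v$, Lemma 6 bounds the regret of the episode by $1/T$ plus the expected number of steps at which a span grows. The spans grow at most $Hd_\psi$ times in total. ∎

### 6.2 Why No Structural Condition Is Needed

Two models may differ only in a remote part of the state space, and different pairs may differ in different parts. A trajectory visits one such part. By (3), a question can involve all of them at once.

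*Proof of Lemma 5.* Write $\alpha_1=\alpha/(2A)$ and omit the superscript $ab$. Take a smallest $\epsilon$-net. For each of its $K$ ordered pairs, choose a question that attains their distance to within $\alpha_1/4$. Call these questions $q_1,\dots,q_K$.

Let $M,M'$ be far, and let $q_j$ be the question chosen for their nearest net points. Applying (4) four times, and then (6),
$$|\Psi_M(q_j)-\Psi_{M'}(q_j)|\ge\tfrac34\alpha_1-16H^2\epsilon\ge\tfrac12\alpha_1 .$$
Draw a uniformly random subset $J\subseteq[K]$ and let $q_J=\sum_{i\in J}q_i/K$. By (3), toggling the membership of $j$ changes $\Psi_M(q_J)-\Psi_{M'}(q_J)$ by at least $\alpha_1/(2K)$. Hence, with probability at least $1/2$, this difference has absolute value at least $\alpha_1/(4K)=5\tau$. Averaging over the far pairs gives the required $J$. ∎

### 6.3 From the Receiver's Values to the Sender's

Answers concern only the receiver's utility. The fines are what make them determine the sender's utility as well.

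*Proof of Lemma 6.* Write $\pi=\pi_{M,v}$, $\xi=\delta\kappa$ and $\lambda=\gamma^{H-1}\delta\bar\varphi$. Let $Z$ be the history through $\omega_H$, leaving out the coin of Lemma 1(3). Let $f(Z)\in[0,1]$ vanish on histories containing a disobedience.

Define $\pi^f$ by replacing the honest recommendation triggered by that coin with a settlement with fine $\bar\varphi f(Z)$. Thus $\pi^0=\pi$. Let $q_a^f$ be the question that asks when $\pi$ would first recommend $a$, and then continues as $\pi^f$ does.

*The first step is obeyed.* For $b\ne a$, the slack gives $\Psi_M^{ab}(q_a^0)\ge\xi>\alpha$. Hence $\Psi^{ab}_{M'}(q_a^0)>0$, and $\rho'$ obeys at step 1.

*The laws of $Z$ are close.* For $L\in\{M,M'\}$, put $W_L(f)=\sum_a\Phi_L(q_a^f,a)$. This is the best utility under $\pi^f$ among strategies that obey at step 1. Disobedience is followed by silence, so $\Phi_L(q_a^f,b)$ does not depend on $f$ when $b\ne a$. Choosing any $b(a)\ne a$, we get
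$$W_L(0)-W_L(f)=\sum_a\big[\Psi_L^{a\,b(a)}(q_a^0)-\Psi_L^{a\,b(a)}(q_a^f)\big].\tag{7}$$
The right side differs between $M$ and $M'$ by at most $2A\alpha$.

In $M$, the fine lowers the slack before step $H$ by at most $\delta\bar\varphi<\xi$. Together with Lemma 2 and (2), this shows that obedience remains optimal. So
$$W_M(0)-W_M(f)=\lambda\,\mathbb E_{M,\mathsf{ob}}f(Z).$$
In $M'$, the strategy $\rho'$ attains $W_{M'}(0)$, obeys settlements, and remains available under $\pi^f$. So
$$W_{M'}(0)-W_{M'}(f)\le\lambda\,\mathbb E_{M',\rho'}f(Z).$$
By (7), $\mathbb E_{M,\mathsf{ob}}f-\mathbb E_{M',\rho'}f\le\beta:=2A\alpha/\lambda$. The first law is supported on obedient histories, and $f$ is arbitrary on those. Hence the two laws of $Z$ are within TV distance $\beta$.

*The last step is almost always obeyed.* Let $\tilde\rho$ obey before step $H$ and copy $\rho'$ at step $H$. Given $Z$, the rest of the episode has the same law under $(M,\tilde\rho)$ and $(M',\rho')$. So these two trajectory laws are also within $\beta$.

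Let $Y\in[-1,1]$ be the last-step utility of the action taken minus that of the action recommended, with $Y=0$ after an earlier disobedience. By Assumption 2, $Y$ is the same function in both models. Optimality of $\rho'$ gives $\mathbb E_{M',\rho'}Y\ge0$. Using the slack in $M$,
$$-2\beta\le\mathbb E_{M,\tilde\rho}Y\le-\xi\,\mathbb P_{M,\tilde\rho}(\text{disobedience}).$$
Therefore the trajectory laws under $(M,\mathsf{ob})$ and $(M',\rho')$ are within $\beta+2\beta/\xi\le3\beta/\xi=\delta$.

*Conclusion.* By Lemma 1(1),
$$V_{M'}(\pi,\rho')\ge V_M^*-2H^2\delta-H\delta\ge V^*_M-3H^2\delta .$$
Exchanging the two models shows $V_M^*\ge V^*_{M'}-3H^2\delta$. Finally, $6H^2\delta\le1/T$. ∎

## 7 Conclusion

An informed receiver with any positive patience lets the sender learn a regular MPP at a cost governed by the description length of the model. The difficulty of exploring the model plays no role. To benefit, the sender must be willing to send signals whose effect she cannot predict: by Theorem 4(b), insisting on persuasiveness forfeits the gain.

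Several questions remain. We do not know whether $d^2\log T$ is the right order for parametric classes. Our bounds do not cover infinitely many adversarial contexts, or linear transitions with nonparametric base measures, both of which Wu et al. allow for myopic receivers. It would also be useful to know the full trade-off between regret and the precision of the receiver's responses.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Take a policy and a best response with sender value at least $V_M^*-\delta$. Make the policy direct as follows. The sender draws the original signal in secret, recommends an action drawn from the receiver's response to it, and publishes the signal at the next step.

After any original signal, the receiver could have played $b$ and then ignored all signals, obtaining $\underline Q_h(s,\omega,b)$. Summing his optimality conditions over the signals shows that the slack is nonnegative at every obedient history of positive probability.

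Now modify the policy on obedient histories. At each step, with probability $\delta$, switch to honest recommendations for that step and all later ones. The switch is hidden until the next step. Also add the public coin of property 3.

Honest recommendations give the receiver $F_h$, the largest possible value. By backward induction, no obedient continuation value decreases. Since $\underline Q_h\le Q_h$, the slack of honest recommendations is at least $\kappa_M(h,s)$. At a history with no earlier switch, the slack is therefore at least $(1-\delta)\cdot0+\delta\kappa_M(h,s)$. After a switch, or when the public coin fires, it is at least $\kappa_M(h,s)$.

The switches cost the sender at most $H^2\delta$, and the coin costs at most $\delta$. Her total loss is at most $(H^2+2)\delta\le2H^2\delta$. ∎

### A.2 Proof of Lemma 3

Disclose all outcomes for $n$ episodes. The first outcomes are independent samples from $\mu_1$, and each first action maximizes the true $Q_1(\omega_1,\cdot)$.

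Fix $a$. In the true model, let $W$ be the set of outcomes where $a$ beats all other actions by at least $D$, and let $B$ be the set where $a$ is not optimal. For $M\in\mathcal M_0$, let $W^M$ be the set where $a$ beats all others by at least $D/2$ in $M$. Call a set *consistent* if every sample in it was followed by action $a$. By (1) and (6), $W^{M^\circ}$ contains $W$, and $a$ is the unique true optimum on it. So it is consistent.

Start with $X_a=\emptyset$. While some consistent $W^M$ has at least $p_0n/4$ samples outside $X_a$, add it to $X_a$. There are at most $4/p_0$ additions. At the end, $X_a\cap B$ contains no sample, and $W\setminus X_a$ contains fewer than $p_0n/4$.

There are at most $(|\mathcal M_0|+1)^{4/p_0}$ possible unions $X$. Fix one.

- If $\mu_1(X\cap B)>\kappa/(4H)$, then $X\cap B$ receives no sample with probability at most $e^{-n\kappa/(4H)}$.
- If $\mu_1(W\setminus X)>p_0/2$, then $W\setminus X$ receives fewer than $p_0n/4$ samples with probability at most $e^{-np_0/16}$, by a Chernoff bound.

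Take a union bound over $X$ and $a$. For $n$ of the stated order, with probability at least $3/4$, every $a$ has $\mu_1(X_a\cap W)\ge p_0/2$ and $\mu_1(X_a\cap B)\le\kappa/(4H)$. The advantage of $a$ on $X_a$ is then at least $\kappa/2-\kappa/4$. ∎

### A.3 Proof of Lemma 4

**Pricing the first action.** Put $w=\kappa/(8H)$, $\ell=w\gamma^{H-1}\bar\varphi$ and $\theta=\ell/(8H)$. Then $\nu=\theta\tau/2$.

For $x:\Omega\to[0,1]$ and $y\in[0,\ell]^{\mathcal A}$, let $q[x,y]$ be a mixture of two questions. Both disclose the outcomes at steps $2,\dots,H-1$ and end in a settlement. The first has weight $1-w$, asks with probability $x$, and has no fine. The second has weight $w$, always asks, and has fine $y(a_1)/(w\gamma^{H-1})$. By Lemma 2, in every model of $\mathcal M$,
$$\Phi_M(q[x,y],a)=\sum_\omega\mu_1(\omega)\big[(1-w)x(\omega)+w\big]Q_1(\omega,a)-y(a).\tag{8}$$
For each $a$, ask $q[1_{X_a},0]$ and report failure unless the answer is $a$. Anchors pass this test because $(1-w)\kappa/4>wH$.

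**Finding near-ties.** Let $\mathcal C\subsetneq\mathcal A$ be the vertex set of the tree built so far, initially a single action. Pick $a_0\in\mathcal C$ and $b_0\notin\mathcal C$. For $t\in[0,1]$, set
$$x_t=(1-t)1_{X_{a_0}}+t1_{X_{b_0}},\qquad\phi_t(a)=\Phi_{M^*}(q[x_t,0],a).$$
An action is *$r$-optimal at $t$* if it maximizes $\phi_t$ to within $r$.

We use a grid containing $0$ and $1$ such that, for any two consecutive points, some action is $\nu$-optimal at both. Each $\phi_t(a)$ is affine in $t$, with slope at most $H$ in absolute value. So a uniform grid of mesh at most $\nu/(2H)$ works.

Alternatively, take $0$, $1$ and the breakpoints of $t\mapsto\max_a\Phi_M(q[x_t,0],a)$ for all $M\in\mathcal M_0$. There are at most $2A|\mathcal M_0|$ such points. Between consecutive points, one action is optimal throughout for the member of $\mathcal M_0$ nearest to $M^*$. By (4), that action is $\nu$-optimal for $M^*$.

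The recorded answer lies in $\mathcal C$ at $t=0$ and outside $\mathcal C$ at $t=1$. Bisection finds consecutive grid points $t<t'$ with answers $a\in\mathcal C$ and $b\notin\mathcal C$. Let $c$ be $\nu$-optimal at both; the sender need not know $c$. Ask $q[x_t,2\nu1_{\mathcal C}]$.

- If the answer $b'$ lies outside $\mathcal C$, then $a$ and $b'$ are both $2\nu$-optimal at $t$.
- Otherwise $c\in\mathcal C$, since a $\nu$-optimal action outside $\mathcal C$ would have beaten all of $\mathcal C$. Ask $q[x_{t'},2\nu1_{\mathcal A\setminus\mathcal C}]$. By the same reasoning its answer $a'$ lies in $\mathcal C$. Then $a'$ and $b$ are both $2\nu$-optimal at $t'$.

Add the resulting pair as an edge, record the corresponding $x$, and repeat until the tree spans $\mathcal A$.

**Comparing.** Let $\{a,b\}$ be an edge with recorded $x$, and write $\phi(\cdot)=\Phi_{M^*}(q[x,0],\cdot)$. Given $q$ and $z$, set
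$$y(a)=\theta\max\{z,0\},\qquad y(b)=\theta\max\{-z,0\},\qquad y(c)=\ell\ \text{ for }c\ne a,b .$$
Ask $\frac12q[x,y]+\frac\theta2q$. By (3) and (8), the answer maximizes $\phi(\cdot)-y(\cdot)+\theta\Phi_{M^*}(q,\cdot)$.

Since $2\nu+2\theta H<\ell$, the answer is $a$ or $b$. The difference between their scores is
$$\phi(a)-\phi(b)+\theta\big(\Psi^{ab}_{M^*}(q)-z\big),$$
and $|\phi(a)-\phi(b)|\le2\nu=\theta\tau$. So the answer $a$ certifies the first inequality of the lemma, and $b$ certifies the second.

With anchors, every question asked has mass at least $\frac12(1-w)\frac{p_0}2\ge p_0/5$. ∎

### A.4 Proof of Theorem 1

**Anchors.** Disclose everything for $n=\lceil8|\Omega|/p_0\rceil$ episodes. Let $X_a$ be the set of first outcomes after which $a$ was observed. The expected mass of the unseen outcomes is $\sum_\omega\mu_1(\omega)(1-\mu_1(\omega))^n\le p_0/8$. With probability at least $3/4$ this mass is at most $p_0/2$, and then every $X_a$ is an anchor. We apply Lemma 4 with the uniform grid, and use budgets and restarts as in Section 6.1.

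**A policy that covers the model.** Put
$$\epsilon_0=\frac{\kappa}{8H^2|\Omega|},\qquad\eta=\frac{\kappa g}{4|\Omega|},\qquad\lambda_0=\frac{\gamma^{H-1}\eta}{H},\qquad B=\Big(\frac{|\Omega|}{\epsilon_0}\Big)^H.$$
Let $I$ consist of all tuples $(h,s,\omega,a,s')$ with $h<H$ and all tuples $(H,s,\omega)$. A trajectory visits $H$ of them.

For $y\in[0,1]^I$, define the continuation $\sigma_y$ as follows. At steps $2,\dots,H-1$ it announces the true outcome with probability $1-\epsilon_0$, and a uniformly random outcome otherwise. It ends in a settlement whose fine is $\eta/H$ times the sum of $y_i$ over the visited tuples. By Lemma 2,
$$J(y):=\sum_a\Phi_{M^*}\big((1/A,\sigma_y),a\big)=\max_\rho\big[U(\rho)-\lambda_0\langle y,d^\rho\rangle\big].\tag{9}$$
Here $\rho$ ranges over strategies that take a uniformly random first action and obey the settlement. The term $U(\rho)$ is the utility without fines, and $d_i^\rho$ is the probability of visiting $i$.

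Let $\rho$ attain this maximum. By treating announcements as true, the receiver can secure $F_{h+1}-H^2\epsilon_0-\eta$ from step $h+1$ on. Fix $2\le h<H$, a state $s$ and an action $a$. Some outcome $\omega'$ of probability at least $p_0/|\Omega|$ makes $a$ best by $D$. On the announcement $\omega'$, the advantage of $a$ is at least
$$\frac{(1-\epsilon_0)\kappa}{|\Omega|}-\frac{\epsilon_0H}{|\Omega|}-H^2\epsilon_0-\eta>0 .$$
So before step $H$, whatever the history and the true outcome, $\rho$ plays each action with probability at least $\epsilon_0/|\Omega|$. Consequently, no behavior gives a sequence $(s_1,\omega_1,a_1,\dots,s_H,\omega_H)$ more than $B$ times its probability under $\rho$.

**Measuring one gradient.** Let $m=\lceil36|I|HTB/(\gamma^{H-1}\delta^2\kappa)\rceil$. Draw $y$ once, uniformly from $\{1/m,\dots,(m-1)/m\}^I$. Let $d=d^\rho$ for a maximizer $\rho$ at $y$. With $\mathbf e_i$ the unit vectors, (9) gives
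$$0\le\underline d_i:=\frac{J(y)-J(y+\mathbf e_i/m)}{\lambda_0/m}\le d_i\le\overline d_i:=\frac{J(y-\mathbf e_i/m)-J(y)}{\lambda_0/m}\le1 .$$
The sum of $\overline d_i-\underline d_i$ over the possible values of $y_i$ telescopes. Hence $\mathbb E[\overline d_i-\underline d_i]\le1/(m-1)$.

Let $q_{a,y}$ ask with probability $1/A$, follow $\sigma_y$ after action $a$, and stay silent after other actions. If $b(a)$ is a tree neighbor of $a$, then
$$J(y)-J(y')=\sum_a\big[\Psi^{a\,b(a)}_{M^*}(q_{a,y})-\Psi^{a\,b(a)}_{M^*}(q_{a,y'})\big].$$
Use Lemma 4 with $\tau=\lambda_0/(4Am^2)$. Bisection on $z$ finds each value of $\Psi$ to within $2\tau$ in $O(\log(H/\tau))$ comparisons. This yields estimates $\hat d_i\ge0$ within $1/m$ of $\underline d_i$. By Markov's inequality over $y$, with probability at least $1-1/(HT)$,
$$\|\hat d-d\|_1\le3|I|HT/m .$$
The opposite event adds at most 1 to the regret, so assume this bound.

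**The estimated model.** Define $\hat M$ with the known $u$, taking $\hat\mu_h$ and $\hat P_h$ to be the conditional distributions obtained by normalizing the step-$h$ part of $\hat d$. Choose them arbitrarily where the normalizer vanishes. Along a trajectory, let
$$e_h=\|(\hat\mu_h-\mu_h)(\cdot|s_h)\|_1+\|(\hat P_h-P_h)(\cdot|s_h,\omega_h,a_h)\|_1,$$
omitting the second term at $h=H$.

For nonnegative vectors $p\neq0$ and $\hat p$, the $\ell_1$ distance between their normalizations is at most $2\|p-\hat p\|_1/\|p\|_1$. So $\mathbb E_\rho\sum_he_h\le4\|\hat d-d\|_1$. By the coverage bound, every behavior in $M^*$ has
$$\mathbb E\sum_he_h\le4B\|\hat d-d\|_1\le\zeta:=\gamma^{H-1}\delta^2\kappa/3 .\tag{10}$$
Thus trajectory laws in $M^*$ and $\hat M$ are always within TV distance $\zeta$. In particular, a best response in either model loses at most $2H\zeta$ in the other.

The model $\hat M$ need not be regular. Call $(h,s)$ *poor* if $\kappa_{\hat M}(h,s)<\kappa/2$. Each term in the minimum defining $\kappa_M(h,s)$ is a difference of two optimal full-information values. At a poor state, one such value differs between the models by more than $\kappa/4$. So some behavior started there has $\mathbb E_{M^*}\sum_{k\ge h}e_k\ge\kappa/(4H)$. Switch to this behavior at the first poor state and apply (10). It follows that any behavior meets a poor state with probability at most $4H\zeta/\kappa$ in $M^*$, and hence at most $4H\zeta/\kappa+\zeta$ in $\hat M$.

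**Near-optimality.** Fix any $v$, and put $r=\zeta/(\gamma^{H-1}\delta\kappa)=\delta/3$.

Take a best response to $\pi_{M^*,v}$ in $\hat M$. By (2), when run in $M^*$ it disobeys with probability at most $2Hr$. Hence
$$V^*_{\hat M}\ge V^*_{M^*}-2H^2\delta-2H^2r-H\zeta .$$
Next take any best response $\rho'$ to $\pi_{\hat M,v}$ in $M^*$. By (2), when run in $\hat M$ it first disobeys at a state that is not poor with probability at most $4Hr$. Hence
$$V_{M^*}(\pi_{\hat M,v},\rho')\ge V^*_{\hat M}-2H^2\delta-H\big(4Hr+4H\zeta/\kappa+\zeta\big)-H\zeta .$$
The two losses total at most $4H^2\delta+13H^2r\le1/T$.

The optimistic argument of Section 6.1 now applies with $d_\psi=|\mathcal S||\Omega|A$. The questions take $O\big(|I|A\log(H/\tau)/p_0\big)$ episodes in expectation, each costing at most $H$. Since $|I|\le H|\mathcal S|^2|\Omega|A$, the regret bound follows.

**Running time.** All numbers above have polynomial bit length. It remains to compute the starting policy in Lemma 1. We use Theorem 6 of Gan et al. (2023). It states that a finite-horizon principal-agent problem with hindsight observability has an exactly incentive-compatible, $\delta$-optimal policy whose recommendation law at any history is computable in time polynomial in the instance size and $1/\delta$.

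Our model is the special case with underlying state $(s,\omega)$, of which the receiver observes $s$, and with receiver rewards $\gamma^{h-1}u_h$. Their policies use no public lotteries. This does not lower the optimum, because hiding the lotteries of a direct policy only averages its obedience constraints. The modifications in Appendix A.1 take polynomial time. ∎

### A.5 Proof of Theorem 3

Let $\Omega=\mathcal A=\{0,1\}$ and $u_1=u_2=1\{a=\omega\}$, with $v_1=0$ and $v_2=a$. The first outcome is uniform, and $s_2$ is uniform on $[n]$ regardless of the first step. Models are indexed by $\vartheta\in\{0,1\}^n$. We set $\mu_2(1|s)=1/4$ if $\vartheta_s=0$, and $\mu_2(1|s)=1/2$ if $\vartheta_s=1$. The optimal sender values at $s$ are $1/2$ and $1$, respectively.

Consider the scheme used at step 2. Let $y$ be the probability, given $\omega=1$, of the signals $j$ with $\pi(j|0)\le\pi(j|1)/3$.

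- If $\vartheta_s=0$, only these signals can induce action 1. The value is at most $y/2$.
- If $\vartheta_s=1$, action 1 requires $\pi(j|0)\le\pi(j|1)$. The value is at most $\frac23y+(1-y)=1-y/3$.

So the regret is at least one third of the error probability of the rule that guesses $\vartheta_s=0$ with probability $y$.

Let $\vartheta$ be uniform. In each episode, only the three bits $a_1,\omega_2,a_2$ have conditional laws that can depend on $\vartheta$. Before $s_2$ is drawn in episode $t\le n/6$, the data therefore carry at most $n/2$ bits of information about $\vartheta$. The conditional entropy of $\vartheta_s$, averaged over $s$, is at least $1/2$ bit. By Fano's inequality and concavity, the average error probability exceeds $1/10$. Each such episode has regret at least $1/30$. ∎

### A.6 Proof of Theorem 4

We use the following consequence of the proof of Theorem 5.1 in Auer et al. (2002). Let $\Delta=\frac14\min\{1,\sqrt{N/T}\}$. Consider $N$ Bernoulli arms with means $m_i$, one equal to $1/2+\Delta$ and the rest equal to $1/2$. Every algorithm has regret $\Omega(\min\{T,\sqrt{NT}\})$ for some position of the best arm.

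We embed these instances in a binary tree, as is standard in RL (Krishnamurthy et al., 2016). Let $\Omega=\mathcal A=\{0,1\}$, with uniform priors and $u_h=1\{a=\omega\}$. The first $\log_2N$ actions select a leaf $i$. The next transition leads to $s_H=1$ with probability $m_i$, and to $s_H=0$ otherwise. The sender's only utility is $v_H=s_H$.

Each $F_h$ is constant, so the assumptions hold with the stated parameters. Under silence every strategy is a best response, so $V^*=1/2+\Delta$.

Suppose the receiver's strategy can be chosen as a function of the policy alone. Then an episode can be simulated with one pull of arm $i$, and the bandit lower bound applies. We check this in each case.

(a) Myopic responses depend only on the policy, $\mu$ and $u$, and the last two are common to all models.

(b) Let receivers obey whenever the policy is persuasive. With probability at least $1-1/T$, the run coincides with a run against receivers who always obey. This costs at most 1 in the lower bound.

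(c) Let receivers best respond to the model in which every $m_i$ equals $1/2$. Utilities in that model are within $\Delta$ of the true ones, so these strategies are optimal to within $2\Delta\le\sqrt{N/T}$.

(d) Let the last state be the leaf $i$, and the last outcome a pair $(\omega,r)$. Here $\omega$ is a uniform bit and $r$ is an independent Bernoulli variable of mean $m_i$. Set $v_H=r$ and $u_H=1\{a=\omega\}/(4\,\mathbb P(r\mid i))$. Assumption 1 holds with $D=1/3$. The product $\mu_Hu_H$ is the same in all models, and therefore so is the function $U_M$. This confounding of prior and utility follows the static lower bound of Bacchiocchi et al. (2024a).

(e) Again let the last state be the leaf $i$. With probability $1/2$ the last outcome is a uniform bit, with $u_H=1\{a=\omega\}$ and $v_H=0$. Otherwise it is one of two extra outcomes, at which $u_H\equiv0$ and $v_H$ equals a Bernoulli variable of mean $m_i$. The function $U_M$ is again common to all models, and the regret is half that of the simulated bandit algorithm. In this variant each action is strictly best with probability $1/4$ at the last step, so for case (e) the regularity constant in the statement is to be taken as $p_0=1/4$. ∎
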